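# How Much Transformer Does Double Negation Take? Tight Bounds for External Negation on Plain Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Sullivan (2024) proved that a fixed-precision transformer encoder can cancel repeated external negation, provided that its input has length at most $w$ and is first rewritten into a string of quadratic length. We show that (i) the rewriting is unnecessary: six-bit arithmetic, constant depth and width $O(\log w)$ suffice on plain text; (ii) under a condition on the dataset, the least number of bits per token at depth $L$ is $\Theta(1)$, $\Theta(\frac{\log w}{L}+\log\log w)$ or $\Theta(\log w)$, according to explicit properties of the negation prefixes; and (iii) the length bound can be removed for every dataset if and only if there is a single prefix. The lower bounds are unconditional and hold for all absolute positional encodings.

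## 1 Introduction

A natural language inference (NLI) model labels a premise $P$ and a hypothesis $H$ as *entailment*, *contradiction* or *neutral*. Placing an external negation prefix such as *"it is not true that"* before $H$ exchanges the first two labels, and a second prefix undoes the exchange. Following Sullivan (2024), we call this behavior the law of the excluded middle (LEM).

Sullivan's Theorem 1 turns any fixed-precision encoder $T$ into an encoder $T'$ that keeps the accuracy of $T$ on a finite dataset when chains of prefixes are inserted. As that paper notes, the theorem has three restrictions. The encoder $T'$ reads a restructured input, of length up to $w^2+w$. Its size and precision are unspecified. It works only up to a fixed length $w$.

We remove the first restriction, determine the optimal size up to constant factors, and determine when the length bound can be dropped. The answer depends on the prefixes. With one token per word, *"it is not true that"* can be handled at all lengths by one encoder, and so can *"it is false that"*. No fixed-precision encoder handles all mixtures of the two.

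## 2 Related Work

**Fixed Precision** Like Sullivan, we use the encoders of Chiang et al. (2023), in which sums over positions are computed exactly and then rounded. Our proofs also cover the rounding convention of Yang et al. (2025). Rounding after every addition gives a different model, which at constant depth and precision lies in $\mathsf{AC}^0$ (Li et al., 2024).

**Parity and Automata** LEM is a form of parity, whose difficulty for transformers was raised by Hahn (2020). Chiang and Cholak (2022) and Kozachinskiy et al. (2026) compute parity with unbounded precision. From the former we take the idea of letting each position try one candidate for a count. From Liu et al. (2023) we take the use of the Krohn–Rhodes theorem. Their simulation of solvable automata uses causal masking and growing precision, and ours uses neither. Brösamle and Eckstein (2026) recognize regular languages at low precision with logarithmic width and depth.

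In related causal models, it is known that periodic encodings can count positions modulo a constant but cannot so count symbols (Huang et al., 2025; Jerad et al., 2026). This distinction underlies the first case of our classification.

**Size Bounds** Chakrabarti et al. (2026) give tight precision bounds for one layer, and Chen et al. (2024) give lower bounds for multi-layer decoders. The preprint arXiv:2612.47198 gives a logarithmic precision bound for $(ab)^*$ with rotary encodings, by limiting how often internal values can change. Counting the pieces of a network along a line is a standard method (e.g. Telgarsky, 2016), and depth–size trade-offs for parity are classical for threshold circuits (Siu et al., 1991).

**Contributions** Theorem 1(i) strengthens Sullivan's theorem, and Theorem 1(ii–iii) shows how far it can be strengthened. The proof also gives a tight bound for ordinary parity. To our knowledge, these are the first matching bounds for either problem that hold for encoders at all depths above a constant.

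## 3 What Does It Cost to Model LEM?

Let $N$ be a finite, non-empty set of non-empty strings (the prefixes) over a finite alphabet $\Sigma$. Let $\Gamma\subsetneq\Sigma$ be the set of tokens occurring in $N$. We assume that $N$ is *substring-free*: no member is a substring of another. This is weaker than Sullivan's assumption, which also excludes substrings of concatenations of other members. Each $\eta\in N^*$ then has a unique factorization, and $k(\eta)$ denotes its number of factors.

An encoder reads the pair $(P,H)$ as $P\#H$, where $\#\notin\Sigma$ is the usual separator. The pair is *bare* if $H$ does not begin with a member of $N$. Restricting to bare pairs prevents conflicting requirements on one string; Sullivan's proof makes a stronger assumption in its Lemma 5.

Let $G$ exchange entailment with contradiction and fix neutral. We say that $T'$ *extends* $T$ on a set $D$ of bare pairs *up to length* $w$ if

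$$T'(P\#\eta H)=G^{k(\eta)}\big(T(P\#H)\big)\tag{1}$$

for all $(P,H)\in D$ and all $\eta\in N^*$, including the empty string, with $|P\#\eta H|\le w$. Gold labels change by the same permutation, so Equation 1 preserves accuracy.

The *cost* of an encoder of width $d$ with $p$-bit numbers is $dp$, the number of bits it holds per token. Let $b(w,L)$ be the least cost of an encoder with at most $L$ layers that extends $T$ on $D$ up to length $w$. Three definitions are needed to describe it.

- $N$ is *balanced* if the largest power of 2 dividing $|u|$ is the same for all $u\in N$.
- $N$ is *entangled* if there are $x_1,\dots,x_r,y_1,\dots,y_r\in N^*$ of one common length such that, at each position, the $x_i$ and the $y_i$ have the same multiset of tokens, while $\sum_i k(x_i)-\sum_i k(y_i)$ is odd.
- The *skeleton* of $H$ lists its tokens outside $\Gamma$ with their distances from the end. $D$ is *legible* if distinct hypotheses with the same premise have distinct skeletons.

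A balanced set is never entangled, because $|\eta|$ then determines the parity of $k(\eta)$.

**Theorem 1.** *For every substring-free $N$ there is a depth $L_0$ with the following properties.*

*(i) For every fixed-precision encoder $T$ and every $w$, some six-bit encoder with sinusoidal positional encodings, depth at most $L_0$ and width $O(\log w)$ extends $T$ on all bare pairs up to length $w$.*

*(ii) Let $D$ be a finite legible set of bare pairs, and let $T$ be a fixed-precision encoder that does not label all of them neutral. For all $L\ge L_0$ and all sufficiently large $w$,*

$$b(w,L)=\begin{cases}\Theta(1)&\text{if $N$ is balanced,}\\ \Theta(\log w)&\text{if $N$ is entangled,}\\ \Theta\!\left(\dfrac{\log w}{L}+\log\log w\right)&\text{otherwise.}\end{cases}$$

*Six-bit encoders attain these bounds. A single fixed-precision encoder works for all $w$ if and only if $N$ is balanced.*

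*(iii) If $|N|=1$, then for every $T$ and every finite set $D$ of bare pairs, a single six-bit encoder works for all $w$. If $|N|\ge2$, there are $T$ and a set $D$ of two bare pairs with $b(w,L)=\Theta(\log w)$ for all $L\ge L_0$.*

*The implied constants may depend on $\Sigma,N,D,T$, but not on $w$ or $L$.*

*Proof.* Appendix A. □

Part (i) gives Sullivan's conclusion with the identity as the restructuring function and with $T'$ independent of the dataset. Part (iii) shows that its width is optimal whenever $|N|\ge2$, and that legibility cannot be omitted from part (ii).

## 4 Discussion

All three cases occur. The set {*it is not true that*, *it is not so that*} is balanced. The set $\{ab,cdcd,adad,cbcb\}$ is entangled: the lists $(abab,cdcd)$ and $(adad,cbcb)$ have the same columns, but contain three and two prefixes respectively.

The set {*it is not true that*, *it is false that*} has lengths 5 and 4, so it is not balanced. It is not entangled either, since the total number of occurrences of *true* and *false* equals the number of prefixes. For this set, depth can replace width down to $\Theta(\log\log w)$ bits per token and no further. Below a constant fraction of the optimal cost, accuracy on a simple distribution of mixed chains is at most $\frac12+w^{-1/8}$ (Lemma 8).

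Lemmas 2 and 8 also show that the parity of at most $w$ bits has cost $\Theta(\frac{\log w}{L}+\log\log w)$ at every depth $L$ above an absolute constant.

## 5 Conclusion

Encoders can model LEM on unmodified text with six-bit arithmetic and logarithmic width. The restructuring in Sullivan's theorem can therefore always be removed. On legible datasets, the length bound can be removed exactly when the prefixes are balanced, and otherwise Theorem 1 gives the rate at which the model must grow.

## 6 Limitations

We treat encoders with absolute positional encodings, and do not cover causal masks, relative encodings or learnability. The upper bounds below $\log w$ use a position table, as BERT-style models do, in place of sinusoids. We do not classify individual illegible datasets.

Cost does not count feed-forward hidden units, of which our constructions use $2^{O(d)}$. The constant in part (i) is exponential in the cost of $T$. Finally, the lower bounds are asymptotic and concern mixed chains, so they do not explain the failures on short, unmixed chains in Sullivan's experiments.

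## References

M. Atiyah and I. Macdonald. 1969. *Introduction to Commutative Algebra*. Addison-Wesley.

J. Berstel, D. Perrin, and C. Reutenauer. 2010. *Codes and Automata*. Cambridge University Press.

M. Brösamle and S. Eckstein. 2026. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079.

S. Chakrabarti, T. Pitassi, and J. Alman. 2026. Every bit counts: A theoretical study of precision–expressivity tradeoffs in quantized transformers. arXiv:2602.02707.

L. Chen, B. Peng, and H. Wu. 2024. Theoretical limitations of multi-layer transformer. arXiv:2412.02975.

D. Chiang and P. Cholak. 2022. Overcoming a theoretical limitation of self-attention. In *Proc. ACL*.

D. Chiang, P. Cholak, and A. Pillay. 2023. Tighter bounds on the expressivity of transformer encoders. In *Proc. ICML*.

M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8.

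X. Huang et al. 2025. A formal framework for understanding length generalization in transformers. In *Proc. ICLR*.

S. Jerad, A. Svete, J. Li, and R. Cotterell. 2026. Disentangling the expressivity of RoPE. arXiv:2608.11909.

A. Kozachinskiy, T. Steifer, and P. Wałęga. 2026. Parity, sensitivity, and transformers. arXiv:2602.05896.

K. Krohn and J. Rhodes. 1965. Algebraic theory of machines I. *Transactions of the AMS*, 116.

Z. Li, H. Liu, D. Zhou, and T. Ma. 2024. Chain of thought empowers transformers to solve inherently serial problems. In *Proc. ICLR*.

B. Liu, J. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. 2023. Transformers learn shortcuts to automata. In *Proc. ICLR*.

*Rotary transformers recognize no new regular languages*. Preprint, arXiv:2612.47198.

K.-Y. Siu, V. Roychowdhury, and T. Kailath. 1991. Depth-size tradeoffs for neural computation. *IEEE Transactions on Computers*, 40.

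M. Sullivan. 2024. It is not true that transformers are inductive learners: Probing NLI models with external negation. In *Proc. EACL*, pages 1924–1945.

M. Telgarsky. 2016. Benefits of depth in neural networks. In *Proc. COLT*.

A. Yang, M. Cadilhac, and D. Chiang. 2025. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055.

## A Proof of Theorem 1

### A.1 Fixed-Precision Encoders

Chiang et al. (2023) leave most rounding details open, and we fix them as follows. The $p$-bit numbers are $\mathbb F=\{i/2^s:-2^{p-1}\le i<2^{p-1}\}$ for some $s$. We write $[x]$ for $x$ rounded down to $\mathbb F$, clipped at the ends of the range.

An input $\sigma$ occupies positions $1,\dots,n$, and position 0 holds CLS. Position $i$ starts with the vector $h_i=[\mathrm{WE}(\sigma_i)+\mathrm{PE}(i)]$, which we call its *type*. Here $\mathrm{WE}$ is the word embedding and $\mathrm{PE}:\mathbb N\to\mathbb F^d$ is arbitrary. The encoding is *sinusoidal* if it consists of pairs $[\sin2\pi\xi i],[\cos2\pi\xi i]$ with rational $\xi$.

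A layer has at most $d$ heads. A head with matrices $Q,K,V$ (the usual scale factor being absorbed in $Q$) computes

$$\alpha_{ij}=\big[\exp[\langle Qh_i,Kh_j\rangle]\big],\qquad A_i=\frac1{n+1}\sum_j[\alpha_{ij}Vh_j],\qquad Z_i=\frac1{n+1}\sum_j\alpha_{ij},\tag{2}$$

and outputs either $\big[[A_i]/[Z_i]\big]$ (Chiang et al., 2023) or $[A_i/Z_i]$ (Yang et al., 2025). All our arguments hold under both conventions. A zero denominator is replaced by $2^{-s}$.

The head outputs are added to $h_i$, and a residual ReLU network with one hidden layer follows. Affine maps are evaluated exactly and then rounded. The label is read from position 0 by a linear classifier.

By induction on layers, the state of a position depends only on its type and the multiset of all types. In particular, *the output depends only on the multiset of types*.

### A.2 Notation

- Logarithms are binary, and $\omega=\lfloor\log w\rfloor+1$. Bits of integers are numbered from 0.
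- $\nu(j)$ is the exponent of 2 in $j$, with $\nu(0)=\infty$.
- The *level* of a position $i\ge1$ is $\lfloor\log i\rfloor$. Position 0 has level $-1$.
- $I_t(i)=\{j:\lfloor j/2^t\rfloor=\lfloor i/2^t\rfloor\}$ is the dyadic block of size $2^t$ containing $i$. Its *sibling* is $S_t(i)=I_{t+1}(i)\setminus I_t(i)$.

The positions before $i$ are partitioned by its *left* siblings, namely those $S_t(i)$ for which bit $t$ of $i$ is 1. The remaining siblings cover the positions after $i$.

### A.3 Proof

We describe encoders by *programs*. In a program of size $\mu$, each position stores at most $\mu$ bits, initially supplied by its token and a position table. A *literal* is a stored bit, its negation, or a constant.

A *test* consists of at most $\mu$ pairs of literals $(a,a')$ and a value $v\in\{-1,0,1\}$ given as a difference of two literals. Position $i$ *selects* $j$ unless $a(i)=a'(j)=1$ for some pair. It learns whether the sum of $v(j)$ over the selected $j$ is negative. A *round* consists of at most $\mu$ tests, followed by an arbitrary update rule applied to the bits of each position.

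**Lemma 1.** *A program of size $\mu$ with $r$ rounds is computed by a six-bit encoder of width $O(\mu)$ and depth $2r$.*

*Proof.* Let $\mathbb F$ consist of the multiples of $1/4$ in $[-8,8)$, and store every literal in a coordinate. For each test, use a head with score $-2\sum a(i)a'(j)$ that writes $v$ to a scratch coordinate. Since $\exp(-2)<1/4$, the weight $\alpha_{ij}$ is 1 if $i$ selects $j$ and 0 otherwise.

Under both conventions, the output $z$ lies in $[-2,1]$ and is negative exactly when the tested sum is. The feed-forward network records

$$\mathbf 1_{z\ge0}=4\,\mathrm{ReLU}(z+\tfrac14)-4\,\mathrm{ReLU}(z)\tag{3}$$

and its complement. It clears the scratch coordinate by adding $\mathrm{ReLU}(-z)-\mathrm{ReLU}(z)$.

A second layer, with $V=0$, has one hidden unit for each bit pattern. That unit computes $\mathrm{ReLU}(1-\text{number of mismatches with the pattern})$ and adds the required update. □

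Using both $v$ and $-v$, a position learns the sign of a sum. Tests can also detect whether a selected position has a given bit, and so can broadcast bits. If positions know their binary indices, they can select $I_t(i)$ or $S_t(i)$ using $O(\omega)$ pairs.

**Counting.** In the next two lemmas, some positions are *marked* by a stored bit.

**Lemma 2.** *Let $\beta\ge\max(3,\log\omega)$ be an integer and let $q\le2^\beta$. Suppose that each position $i$ knows $\min(i,2^\beta)$, $i\bmod8$ and its level. Then a program of size $O(\beta)$ with $O(1+\omega/\beta)$ rounds gives every position the number of marks modulo $q$, for all $1\le n\le w$.*

*Proof.* Each position tests whether the level above its own is occupied. Those for which it is not broadcast their level $\tau=\lfloor\log n\rfloor$.

We treat the eight residue classes in parallel, so assume that all marks lie in one class modulo 8. Let $c$ be their number. If $\tau\le2$, then $c\le1$ and one test suffices. Otherwise $c\le2^{\tau-2}$.

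For $0\le t\le\tau-2$, let $R_t$ consist of the positions of level $t+1$ whose parity is opposite to that of the class. These positions are all present and unmarked, and $|R_t|=2^t$. For larger $t$, let $R_t$ be empty.

We find the digits of $c$ in base $2^\beta$, beginning with the most significant. There is one stage for each multiple $s$ of $\beta$ with $0\le s<\omega$. At its start, the positions of $R_t$ know bit $t$ of $c$ for all $t\ge s+\beta$. Let $c'$ be $c$ with its lowest $s+\beta$ bits cleared.

If $s>\tau-2$, the digit is zero and the stage does nothing. Otherwise, every position $y<2^\beta$ with $y2^s<2^{\tau-1}$ tries its own index as the digit. Assign the values

- $+1$ to the marks;
- $-1$ to those $R_t$ with $t\ge s+\beta$ for which bit $t$ of $c$ is 1;
- $-1$ to $R_s,\dots,R_{s+\beta-1}$;
- $0$ elsewhere.

Position $y$ selects everything except the sets $R_{s+e}$, $0\le e<\beta$, for which bit $e$ of $y$ is 0. This takes $\beta$ pairs of literals and gives the sum $c-c'-y2^s$. A second test also assigns $-1$ to $R_0,\dots,R_{s-1}$, and gives $c-c'-y2^s-(2^s-1)$.

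The first sum is non-negative and the second non-positive exactly when $y$ is the correct digit. That digit is among those tried, because $y\le y2^s\le c\le2^{\tau-2}\le n$. In the next round, the successful position broadcasts $y$. Each $R_{s+e}$ stores bit $e$ of $y$, and every position adds $y2^s$ to a running total modulo $q$. The remaining working memory is reused in the next stage. □

With $\beta=\omega+3$ and $q=2^\beta$, Lemma 2 counts exactly, with size $O(\omega)$ and $O(1)$ rounds.

**Lemma 3.** *Fix $q$, and suppose that positions know their indices. A program of size $O(\omega)$ with $O(1)$ rounds tells each position $i$: (a) whether there are marks before it and whether there are marks after it; (b) a designated bit of the last mark before it, if there is one; (c) the number of marks before it, modulo $q$.*

*Proof.* Position $i$ tests every $S_t(i)$ for a mark, which gives (a). From these answers, a marked position $j$ knows for each $t$ whether it is the last mark in $I_t(j)$. In a second round, $i$ reads the designated bit of the last mark in each $S_t(i)$. The smallest left sibling containing a mark gives (b).

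For (c), treat even and odd marks separately. Assume that they are even, the other case being symmetric. Consider a dyadic block of size $2^t$, with $t\ge1$, that lies entirely within the input. It contains $c\le2^{t-1}$ marks. For each $0\le e\le t-2$, it contains exactly $2^{t-2-e}$ odd positions $j$ with $\nu(\lfloor j/2\rfloor)=e$. Call these *class $e$*.

The test for $t$ gives the value $+1$ to marks, $-1$ to classes $0,\dots,t-2$, and 0 elsewhere. Position $i$ selects $I_t(i)$, except for the classes $e$ for which bit $t-2-e$ of $i$ is 0. The sum is $c-(i\bmod2^{t-1})$. Say that $i$ *succeeds* at $t$ if this is zero. The index bits and class indicators are shared by all $t$, so the size is $O(\omega)$.

In the next round, $i$ tests, for each $t\ge1$ and each residue modulo $q$, whether some $j\in S_t(i)$ succeeded at $t$ with $j\bmod2^{t-1}$ in that residue class. Left siblings lie entirely within the input. For them, these tests give the count modulo $q$, the count being $2^{t-1}$ if no position succeeded. The count for $t=0$ is known from the first round. Summing over the left siblings gives (c). □

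**Parsing.** Let $\mathcal A$ be the automaton whose states are the proper initial segments of members of $N$, together with a sink $\bot$. It starts at the empty string $\epsilon$. On token $a$, it moves from $z$ to $\epsilon$ if $za\in N$, to $za$ if that is a state, and to $\bot$ otherwise. This is the literal automaton of the theory of codes (Berstel et al., 2010). We claim no novelty for the next fact, and prove it for completeness.

**Lemma 4.** *Every group contained in the transition monoid of $\mathcal A$ is cyclic.*

*Proof.* Take a non-trivial such group, with identity $e$. It acts faithfully by permutations on the set $S$ of non-sink states in the image of $e$. Since $e$ is a power of a non-idempotent element, it is induced by arbitrarily long strings. Every state in $S$ is fixed by such a long string, and so is a suffix of it. Hence these states have distinct lengths. List them as $s_1,\dots,s_c$ by decreasing length.

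Let the string $y$ induce a group element $g$. In $s_1y$, define *track* $a$ to have a cut at the start of the suffix $s_a$ of $s_1$, and a further cut wherever the run from $s_a$ on $y$ enters $\epsilon$. Consecutive cuts of a track enclose a member of $N$, and the text after its last cut is $g(s_a)$. Since $g$ is injective, distinct tracks share no cut. List all cuts as $\gamma_1<\dots<\gamma_M$. The first $c$ are the initial ones.

Suppose that $\gamma<\gamma'$ are cuts and that $\gamma'$ has a successor $\gamma''$ on its track. Then $\gamma$ has a successor on its own track before $\gamma''$. Otherwise the text from $\gamma$ to $\gamma''$ would be an initial segment of a member of $N$, properly containing the member between $\gamma'$ and $\gamma''$.

The successor map is therefore increasing, its domain is an initial part of the list, and its image is $\{\gamma_{c+1},\dots,\gamma_M\}$. So it sends $\gamma_j$ to $\gamma_{j+c}$. The last $c$ cuts thus belong to the tracks $1,\dots,c$ in cyclically shifted order, while the texts following them are $s_1,\dots,s_c$ in order. Hence $g$ is a cyclic shift, and the group embeds in $\mathbb Z/c$. □

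We use the following form of the theorem of Krohn and Rhodes (1965). If all groups in the transition monoid of a finite automaton are solvable, then its state is a function of the states of a finite *cascade*. Each component of the cascade is either a counter modulo a prime, or a bit that can be set, cleared or left unchanged. Its action at each step is determined by the current token and the states of the earlier components just before that step.

**Lemma 5.** *Theorem 1(i) holds.*

*Proof.* Use the frequencies $2^{-1},\dots,2^{-\omega}$. Give all other coordinates frequency zero, and cancel their constant contribution in $\mathrm{WE}$. One layer extracts the signs of the sinusoids by Equation 3.

For distinct $i,j\le w$, the angles at frequency $2^{-\nu(i-j)-1}$ differ by an odd multiple of $\pi$, so the signs differ in some coordinate. Each position can therefore compute its index. By Lemma 3(a), it also learns whether it follows $\#$.

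Run $\mathcal A$ on the tokens after $\#$, letting the other positions act as the identity. By Lemma 4, the Krohn–Rhodes theorem applies. We evaluate the components of the cascade in order, using Lemma 3(b) for a bit and Lemma 3(c), once for each possible increment, for a counter. After a number of rounds depending only on $N$, each position knows the state of $\mathcal A$ before and after its token.

On input $P\#\eta H$ with $(P,H)$ bare, the run enters $\epsilon$ exactly at the ends of the factors of $\eta$. Mark these positions. A position after $\#$ lies in $\eta$ exactly when there is a mark at or after it. Lemmas 3(a) and 2 now give $k(\eta)$ and $|\eta|$ to every position.

Each position outside $\eta$ can then compute its index in $P\#H$, and hence the type that $T$ would give it. The encoder $T$ has a constant number of possible types, and we count all of them in parallel by Lemma 2. These counts determine $T(P\#H)$, so a final update at position 0 produces the label in Equation 1. The program has size $O(\omega)$, and Lemma 1 completes the proof. □

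**Smaller encoders.** For a finite dataset, parsing can often be avoided.

**Lemma 6.** *Let $D$ be a finite set of bare pairs, and suppose that $D$ is legible or $|N|=1$. Let $m\ge\max_D|P\#H|$ be divisible by $2|u|$ for every $u\in N$. A two-round program independent of $w$ identifies $(P,H)\in D$ and $|\eta|\bmod m$ from $P\#\eta H$.*

*Proof.* The table gives position $i$ the values $\min(i,m+1)$ and $i\bmod m$. In the first round, existence tests read the first $m$ tokens, which include $P\#$. The same round compares the sizes of consecutive residue classes modulo $m$. For $0\le\rho<m-1$, class $\rho$ is larger than class $\rho+1$ exactly when $n\equiv\rho$. This determines $n\bmod m$.

Suppose that $D$ is legible. The second round finds the token and residue of every position after $\#$ whose token is outside $\Gamma$. These positions lie in $H$, hence among the last $m$, so their residues determine their distances from the end. This gives the skeleton, and hence $H$.

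Suppose instead that $N=\{u\}$. Each position after $\#$ knows which token the string $P\#uuu\cdots$ would have there. The second round finds the token and residue of every mismatch. All mismatches lie among the last $m$ positions.

Take two inputs with the same $P$, the same $n\bmod m$ and the same mismatch data. Inserting copies of $u^{m/|u|}$ after $\#$ in the shorter one makes their lengths equal without changing these data. The two strings are then identical. Since both pairs are bare, their hypotheses agree.

In both cases, $|\eta|\equiv n-|P\#H|\pmod m$. □

If $N$ is balanced, with $\nu(|u|)=e$ for all $u\in N$, then $k(\eta)\equiv|\eta|/2^e\pmod2$. Since $2^{e+1}$ divides $m$, Lemmas 6 and 1 give one encoder that works for all $w$. This proves the balanced case of (ii) and the first statement of (iii).

For the intermediate case, define the *$m$-profile* of a string to be its number of occurrences of each token in each class of positions modulo $m$.

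**Lemma 7.** *If $N$ is not entangled, there are $m$ and $q$ such that the $m$-profile of $\eta\in N^*$, reduced modulo $q$, determines $k(\eta)\bmod2$.*

*Proof.* Let $\delta=\gcd\{|u|:u\in N\}$ and $R=\mathbb Z[X^\delta]$. Let $W=\mathbb Z[X]^\Sigma$, with unit vectors $\mathbf e_a$. This is a finitely generated $R$-module. Encode a string $\sigma$ as

$$\Phi(\sigma)=\sum_iX^{i-1}\mathbf e_{\sigma_i}\in W.$$

We first claim that, for $c_u\in R$,

$$\sum_{u\in N}c_u\Phi(u)=0\quad\Longrightarrow\quad\sum_{u\in N}c_u(1)\text{ is even}.\tag{4}$$

For every sufficiently large multiple $s$ of $\delta$, choose $\lambda_s\in N^*$ of length $s$. Write $c_u=\sum_sc_{u,s}X^s$. After multiplying the relation by a power of $X^\delta$, we may assume that all exponents occurring are sufficiently large.

Summing the coordinates of the relation and multiplying by $X-1$ gives $\sum c_{u,s}(X^{s+|u|}-X^s)=0$. Hence, for any function $g$ into an abelian group,

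$$\sum_{u,s}c_{u,s}\big(g(s+|u|)-g(s)\big)=0.\tag{5}$$

For a large multiple $B$ of $\delta$, define strings of length $B$ by

$$x_{u,s}=\lambda_s\,u\,\lambda_{B-s-|u|},\qquad y_{u,s}=\lambda_{s+|u|}\,\lambda_{B-s-|u|}.$$

Applying Equation 5 with $g(s)=\Phi(\lambda_s)$ and with $g(s)=k(\lambda_s)$ gives

$$\sum c_{u,s}\big(\Phi(x_{u,s})-\Phi(y_{u,s})\big)=\sum_uc_u\Phi(u)=0,$$

$$\sum c_{u,s}\big(k(x_{u,s})-k(y_{u,s})\big)=\sum_uc_u(1).$$

Put $|c_{u,s}|$ copies of $x_{u,s}$ in one list and of $y_{u,s}$ in another, exchanging the roles when $c_{u,s}<0$. The two lists have the same multiset of tokens at each position. Since $N$ is not entangled, Equation 4 follows.

Let $M\subseteq W$ be the $R$-submodule generated by the $\Phi(u)$. By Equation 4, the map

$$\chi\Big(\sum_u c_u\Phi(u)\Big)=\sum_u c_u(1)\bmod2$$

is well defined on $M$. It vanishes on $\mathfrak aM$, where $\mathfrak a=(2,X^\delta-1)$. For $\eta\in N^*$, we have $\Phi(\eta)\in M$ and $\chi(\Phi(\eta))=k(\eta)\bmod2$.

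The Artin–Rees lemma (Atiyah and Macdonald, 1969, Corollary 10.10) implies that, for an ideal $\mathfrak a$ of a Noetherian ring and a submodule $M$ of a finitely generated module $W$, there is $e\ge1$ with $\mathfrak a^eW\cap M\subseteq\mathfrak aM$.

The ring $R/\mathfrak a^e$ is finite. In it, $X^\delta$ is 1 plus a nilpotent, and so is a unit. Thus $X^m-1\in\mathfrak a^e$ for some positive multiple $m$ of $\delta$. Put $q=2^e\in\mathfrak a^e$. If $\eta,\eta'\in N^*$ have the same $m$-profile modulo $q$, then

$$\Phi(\eta)-\Phi(\eta')\in\big(qW+(X^m-1)W\big)\cap M\subseteq\mathfrak aM.$$

Applying $\chi$ proves the lemma. □

Suppose that $N$ is not entangled and $D$ is legible. Take $m,q$ from Lemma 7, and replace $m$ by a multiple that satisfies Lemma 6. Identify $(P,H)$ and $|\eta|\bmod m$ by Lemma 6. Compute the $m$-profile of the whole input modulo $q$ by parallel applications of Lemma 2. Subtracting the known contributions of $P\#$ and $H$, and shifting by $|P\#|$, gives the profile of $\eta$ modulo $q$. This determines the label.

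The resulting encoder has width $O(\beta)$ and depth at most $C(1+\omega/\beta)$, for an absolute constant $C$. For $L\ge2C$, choose

$$\beta=\lceil2C\omega/L+\log\omega+\log q\rceil+3.$$

The depth is then at most $L$, and the width is $O(\frac{\log w}L+\log\log w)$. Together with Lemma 5, this proves all the upper bounds.

**Lower bounds.** Consider an encoder of cost $b=dp$, and divide part of its input into consecutive blocks of length $B$. Call two blocks *alike* if they have the same sequence of positional encodings. There are at most $2^{bB}$ such sequences. Permuting tokens among the same offset of alike blocks preserves the multiset of types, and hence the output.

**Lemma 8.** *Fix strings $\sigma,\sigma'$ and distinct strings $x,y$ of length $B$. Let $J=\lfloor(w-|\sigma\sigma'|)/B\rfloor$, and draw $z_1,\dots,z_J$ independently and uniformly from $\{x,y\}$. Give $\sigma z_1\cdots z_J\sigma'$ one of two distinct labels according to the parity of the number of $y$'s. There is $c>0$ such that, for all large $w$ and all $L\ge1$, every encoder of depth at most $L$ and cost $b\le c(\frac{\log w}L+\log\log w)$ has accuracy at most $\frac12+w^{-1/8}$.*

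*Proof.* Choose $J'\ge J2^{-bB}$ alike blocks, and condition on the contents of all other blocks. Let $\kappa\in\{0,\dots,J'\}$ be the number of chosen blocks equal to $y$. The input length is fixed, and the multiplicity of each of the at most $2^b$ types is an affine function of $\kappa$. We bound in two ways the number $\Pi$ of maximal intervals of $\kappa$ on which the output is constant.

Call a *rule* an assignment, to each type, of a numerator term in $\mathbb F$ and a non-negative weight in $\mathbb F$. Through Equation 2, a rule determines affine functions $A(\kappa)$ and $Z(\kappa)$, and hence one coordinate of a head output.

This coordinate changes at most $2^{p+1}$ times as $\kappa$ increases. Under the first rounding convention, this holds because $[A]$ and $[Z]$ are monotone. Under the second, either $Z$ is identically zero and the output is monotone, or $Z$ vanishes at most at one endpoint and $A/Z$ is monotone elsewhere.

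For the first bound, consider an interval on which the state of every type after $\ell$ layers is constant. (Equation 2 defines a state even for a type of multiplicity zero.) On this interval, each coordinate of each head in the next layer follows a fixed rule for each querying type. The next layer therefore divides the interval into at most

$$1+2^b\cdot d^2\cdot2^{p+1}\le2^{6b}$$

intervals on which all states are constant. Hence $\Pi\le2^{6bL}$.

For the second bound, note that there are at most $2^{2p2^b}$ rules in total. If no rule changes its output between $\kappa$ and $\kappa+1$, then by induction on layers no state changes either. Hence, at any depth,

$$\Pi\le1+2^{2p2^b+p+1}\le2^{8^b}.$$

The hypothesis implies that $b\le2c\log w/L$ or $b\le2c\log\log w$. Accordingly, $\Pi\le w^{12c}$ or $\Pi\le2^{(\log w)^{6c}}$. In both cases, $J'\ge Jw^{-2cB}$. For small $c$ and large $w$, we obtain $\Pi\le w^{1/8}$ and $J'\ge w^{1/2}$.

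The variable $\kappa$ is binomial, so its probabilities form a unimodal sequence bounded by $1/\sqrt{J'}$. An alternating sum of consecutive terms of a non-negative unimodal sequence is at most its largest term in absolute value. The correct label alternates with $\kappa$. On each of the $\Pi$ intervals, the probability of a correct answer therefore exceeds that of an incorrect one by at most $1/\sqrt{J'}$.

The conditional accuracy is thus at most $\frac12+\Pi/(2\sqrt{J'})\le\frac12+w^{-1/8}$. Averaging over the other blocks proves the lemma. □

Fix a pair $(P,H)\in D$ that $T$ does not label neutral. Its required label changes whenever the parity of $k(\eta)$ does.

If $N$ is not balanced, choose $u,v\in N$ with $\nu(|u|)\ne\nu(|v|)$, and let $B=\operatorname{lcm}(|u|,|v|)$. Exactly one of $B/|u|$ and $B/|v|$ is odd. Lemma 8, with $\sigma=P\#$, $\sigma'=H$, $x=u^{B/|u|}$ and $y=v^{B/|v|}$, gives

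$$b(w,L)=\Omega\Big(\frac{\log w}L+\log\log w\Big).$$

This tends to infinity uniformly in $L$, so no single encoder works for all $w$.

If $N$ is entangled, take witnesses $x_1,\dots,x_r,y_1,\dots,y_r$ of length $B$. Place $J=\lfloor(w-|P\#H|)/B\rfloor$ blocks between $P\#$ and $H$. If $J\ge r2^{bB}$, then some $r$ blocks are alike. Fill them with $x_1,\dots,x_r$ in one input and with $y_1,\dots,y_r$ in another, and fill all other blocks with $x_1$ in both. The two inputs have the same multiset of types but require different labels. Hence $J<r2^{bB}$, and $b=\Omega(\log w)$ at every depth. This proves (ii).

Finally, suppose that $u,v\in N$ are distinct. Put $x=uv$, $y=vu$ and $B=|x|$. Then $x\ne y$, because neither of $u,v$ is an initial segment of the other. Choose $a\in\Sigma\setminus\Gamma$, and let

$$D=\{(a,a^Bx),\ (a,a^By)\}.$$

Let $T$ give these two bare pairs different labels. Such an encoder exists by Lemma 1.

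Consider the $J=\lfloor(w-2)/B\rfloor$ blocks after $a\#$. If $\lfloor J/2\rfloor>2^{bB}$, then two blocks with even indices $i<j$ are alike. The inputs

$$a\#\,x^{i-1}\,y\,x^{j-2-i}\,a^Bx\qquad\text{and}\qquad a\#\,x^{j-2}\,a^By$$

differ by an exchange of blocks $i$ and $j$, so they receive the same label. Both have an even number of inserted prefixes, and they come from different pairs of $D$, so Equation 1 requires different labels. Hence $b=\Omega(\log w)$ at every depth. Lemma 5 gives the matching upper bound, which proves (iii) and Theorem 1. □
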